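# The Price of Langevin Noise in Label-Preserving Gradual Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradual domain adaptation (GDA) needs intermediate domains, which can be generated by moving labeled source samples toward the target with Langevin steps. The GGF method of Zhuang, Zhang and Wei adds drift terms to protect the labels during this motion. We prove that no drift can fully succeed when the target is $m$-strongly log-concave, the case covered by their analysis. Suppose that the last step adds Gaussian noise of variance $\sigma^2$, with $s=\sigma\sqrt m\le1$. For $k$ equally likely classes, the Bayes error of the carried labels plus the total variation distance to the target is at least a universal constant times $\min\{1,s\sqrt{\log k}\}$, for every source and dimension. We determine the optimal order for all class proportions. The same bound holds for the loss of an $R$-Lipschitz classifier plus $R$ times the Wasserstein distance. For Gaussian targets, two balanced classes and fixed $s<1$, the least error tends to exactly $\arcsin(s)/\pi$ as the total variation distance vanishes. Finally, we show that Wasserstein closeness alone forces no such loss: a generated domain can be polynomially close to a Gaussian in high dimension while its Bayes error tends to zero.

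## 1 Introduction

GDA transfers a classifier from a labeled source to an unlabeled target through intermediate domains (Kumar et al., 2020; Wang et al., 2022). When these domains are missing, they must be generated. GGF (Zhuang et al., 2024) generates them by Langevin steps, with each sample keeping its source label. Its authors observe that the noise can switch labels, and they counter this with classifier-based and sample-based drifts. Their analysis requires the last generated domain to be close to the target, and its labels to be fitted by a Lipschitz classifier.

We ask how well these two requirements can be met together. If the samples are exactly Gaussian before the noise is added, the noise stability theorem of Borell (1985) gives the answer for two classes. A generator, however, only has to match the target approximately, and only *after* the noise. In high dimension this is a much weaker condition. A finite random codebook, far from every Gaussian in Wasserstein distance, can look Gaussian in total variation once noise is added (Han & Verdú, 1993). A label-dependent drift might exploit such configurations to keep the classes apart.

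We prove three results.

1. **A lower bound of optimal order** for all strongly log-concave targets, class proportions, sources and drifts, with no dependence on the dimension (Theorem 1).
2. **The exact constant** for Gaussian targets and two balanced classes. Borell's value survives when only the output is approximately Gaussian. A total variation mismatch $\tau$ lowers the optimal error by order $1/\log(1/\tau)$, up to a factor $\log\log(1/\tau)$ (Theorem 2).
3. **A counterexample for the Wasserstein distance alone**, which is the quantity that GGF monitors. It shows that the Lipschitz constant in the lower bound cannot be dropped (Theorem 3).

## 2 Preliminaries and Background

### 2.1 Setting and Notation

A labeled domain is a random pair $(X,Y)\in\mathbb R^d\times\{1,\dots,k\}$, with $k\ge2$ and class proportions $p_y>0$. We write $\mu$ for the law of $X$ and $\pi$ for the target, and we identify measures with their densities. Let $P_y$ be the density of $X$ on the event $Y=y$, so that $\mu=\sum_yP_y$ and $\int P_y=p_y$. The Bayes error is

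$$\operatorname{err}(X,Y)=1-\int\max_yP_y .$$

A classifier $h$ maps $\mathbb R^d$ to probability vectors and has loss $\mathcal L(h)=\mathbb E[1-h_Y(X)]$. It is $R$-Lipschitz if each $h_y$ is.

We write $\mathrm{TV}=\frac12\|\cdot\|_1$ for total variation, $W_1,W_2$ for Wasserstein distances, and $\gamma$ for the standard Gaussian measure. In one dimension, $G$ is a standard normal variable with density $\varphi$ and distribution function $\Phi$. The Gaussian isoperimetric profile is the concave function $I=\varphi\circ\Phi^{-1}$.

### 2.2 Langevin Generators

Call $(X,Y)$ **$\sigma$-noisy** if

$$X=Z+\sigma\xi,\qquad \xi\sim\gamma\ \text{ independent of }(Z,Y).\tag{1}$$

A GGF iteration adds a drift and fresh noise $\sqrt{2\eta}\,\xi$, where $\eta$ is the Langevin step size. After any fixed positive number of iterations, the domain is therefore $\sqrt{2\eta}$-noisy. The drift may depend on the label, the classifier, the other samples and the whole past.

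For plain Langevin steps toward $\gamma$, the noise accumulates. With $0<\eta<1$, after $N$ steps we have

$$X_N=\lambda X_0+\sigma\xi,\qquad \lambda=(1-\eta)^N,\qquad \sigma^2=\frac{1-\lambda^2}{1-\eta/2}.\tag{2}$$

Conversely, every $\sigma$-noisy pair with this $\sigma$ is generated from the source $X_0=Z/\lambda$.

Consider two classes with the absolute loss. Let $h$ and the target labeling function $f^\star$ be $R$-Lipschitz. Lemma 1 of Zhuang et al. (2024), followed by the triangle inequality through the carried labels, bounds the target risk by

$$\epsilon_\pi(h)\le\mathcal L(h)+\mathcal L(f^\star)+2R\,W_1(\mu,\pi).\tag{3}$$

We will determine how small this guarantee can be.

## 3 Three Constructions of Labeled Sources

In this section the target is $\gamma$, the noise level is $0<\sigma\le1$, and $\rho=\sqrt{1-\sigma^2}$. Each construction specifies $(Z,Y)$, and hence a source for the plain Langevin algorithm through Eq. (2).

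### 3.1 Threshold Labels for Matching the Target Exactly

Order the classes so that $p_1\le\dots\le p_k$, and let $d\ge k-1$. Put $r_y=p_y+\dots+p_k$ and $q_y=p_y/r_y$. Draw $g\sim\gamma$ and set $Z=\rho g$. Let $Y$ be the first $y<k$ with $g_y>\Phi^{-1}(1-q_y)$, or $k$ if there is none. Then $Y$ has proportions $p$, and $\mu=\gamma$.

### 3.2 Lattice Sources for Exploiting a Small Mismatch

Let $d=1$ and $\sigma<1$. Let $Z$ take values in $b(\mathbb Z+\frac12)$ with probabilities proportional to $e^{-z^2/(2\rho^2)}$, and label it by its sign. The noise hides the lattice up to an error exponentially small in $1/b^2$. The gap at the origin lowers the label error by order $b^2$.

### 3.3 Branching Sources for Hiding Labels from the Wasserstein Distance

Call $f$ *admissible* if $f\gamma$ is the law of some $Z+\sigma\xi$. The constant $1$ is admissible, and so are convex combinations and tensor products of admissible functions. Put $\beta=(2^{1/101}-1)^{1/2}$. Define $f_j$ on $\mathbb R^{101^j}$ by

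$$f_0\gamma=N\big(\sqrt{\log2},1\big),\qquad f_{j+1}(x^1,\dots,x^{101})=\prod_{i=1}^{101}\big(1-\beta+\beta f_j(x^i)\big).\tag{4}$$

Every $f_j$ is admissible. The recursion keeps the variance of $f_j$ equal to one, while its Hermite degree grows as a Galton–Watson process. Thus $f_j\gamma$ stays distinguishable from $\gamma$ but approaches it in $W_2$.

Given $B\le d$, take the largest $j$ with $B\cdot101^j\le d$. Class 1 has law $(f_j\gamma)^{\otimes B}$, padded with standard Gaussian coordinates. Class 2 has law $\gamma$.

## 4 Theoretical Analysis

The lower bound has two steps. We first show that a Gaussian mixture cannot approximate the restriction of the target to a set. We then apply this to each class and its Bayes region. All proofs are in Appendix B.

**Assumption 1** *The target has density $e^{-V}$, where $V:\mathbb R^d\to\mathbb R$ is $m$-strongly convex.*

**Assumption 2** *The generated domain is $\sigma$-noisy, and $0<s=\sigma\sqrt m\le1$.*

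Assumption 1 is the convexity part of Assumption 4 of Zhuang et al. (2024). If $\sigma\sqrt m>1$, the lower bounds of Theorem 1 apply with $s=1$, because excess noise can be absorbed into $Z$. Define

$$\Psi(u)=\min\{u,\,1-u,\,sI(u)\},\qquad \mathcal F=\sum_{y=1}^k\Psi(p_y).$$

For equally likely classes, $\mathcal F$ is of order $\min\{1,s\sqrt{\log k}\}$.

**Lemma 1** *Let $\nu$ be a log-concave probability density on $\mathbb R$. Let $f>0$ be such that $\log f(t)+t^2/(2\sigma^2)$ is convex. For every Borel set $D$ and interval $J$ of length at most $2\sigma$,*

$$\min\{\nu(J\cap D),\,\nu(J\setminus D)\}\le61\int_J|f-\mathbf 1_D|\,d\nu .$$

The convexity hypothesis is preserved by restriction to lines. A needle decomposition therefore gives a bound in every dimension.

**Proposition 1 (Mixtures Cannot Be Truncations)** *Under Assumption 1, let $P>0$ be such that $\log P(x)+|x|^2/(2\sigma^2)$ is convex, and let $s=\sigma\sqrt m$. For every Borel set $D$,*

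$$\|P-\pi\mathbf 1_D\|_1\ge\Psi(\pi(D))/549 .$$

**Theorem 1 (Label Switching Bound)** *Under Assumptions 1–2, in every dimension and for every $R$-Lipschitz classifier $h$ with $R>0$,*

$$\operatorname{err}(X,Y)+\mathrm{TV}(\mu,\pi)\ge\mathcal F/1100,\tag{5}$$

$$\mathcal L(h)+R\,W_1(\mu,\pi)\ge\mathcal F/25300,\tag{6}$$

$$\operatorname{err}(X,Y)+2\big(d^{1/4}W_1(\mu,\pi)/\sigma\big)^{2/3}\ge\mathcal F/1100.\tag{7}$$

*Conversely, let $\pi=N(0,\mathrm{Id}/m)$ and $d\ge k-1$. For all class proportions and all $s\le1$, there is a $\sigma$-noisy domain with $\mu=\pi$ and $\operatorname{err}(X,Y)\le2\mathcal F$.*

For Gaussian targets we can identify the constant.

**Theorem 2 (Exact Constant)** *Fix $s=\sigma\sqrt m\in(0,1)$. Let $\mathcal E(\tau)$ be the infimum of $\operatorname{err}(X,Y)$ over all dimensions and all $\sigma$-noisy domains with two balanced classes and $\mathrm{TV}(\mu,\pi)\le\tau$, where $\pi=N(0,\mathrm{Id}/m)$. There are $c,C,\tau_0>0$, depending only on $s$, such that for $0<\tau<\tau_0$,*

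$$\frac{\arcsin s}{\pi}-C\,\frac{\log\log(1/\tau)}{\log(1/\tau)}\ \le\ \mathcal E(\tau)\ \le\ \frac{\arcsin s}{\pi}-\frac{c}{\log(1/\tau)}.\tag{8}$$

*The lower bound also holds for $\mathcal L(h)$ if $h$ is $R$-Lipschitz and the total variation condition is replaced by $R\,W_1(\mu,\pi)\le\tau^2$.*

The factor $R$ in Eq. (6) cannot be removed, and Eq. (7) needs some positive power of $d$.

**Theorem 3 (Wasserstein Matching with Recoverable Labels)** *For every $0<\sigma\le1$ and integers $1\le B\le d$, there is a $\sigma$-noisy domain in $\mathbb R^d$ with two balanced classes such that*

$$W_2(\mu,\gamma)\le3B\,d^{-1/58},\qquad \operatorname{err}(X,Y)\le\tfrac12e^{-B/56}.$$

*Both class-conditional laws satisfy the same Wasserstein bound.*

**Remark:** Take two balanced classes and $2m\eta\le1$. By Eq. (6), the guarantee (3) is at least of order $\sqrt{m\eta}$ for any energies and any fixed number of iterations. The generalization bound of Zhuang et al. (2024) contains a $\sqrt\eta$ term that comes from discretization bias. Our result shows that this order remains in (3) even when $\mu=\pi$ exactly. As an illustration, $\eta=0.03$ and a standard Gaussian target give a limit of about $7.9\%$ in Eq. (8). These bounds concern the carried labels and the guarantees based on them. They do not exclude a classifier that is accurate on the target despite noisy training labels.

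## 5 Related Work

**Gradual Domain Adaptation** Kumar et al. (2020) and Wang et al. (2022) analyze self-training along given domains. Domains have been generated by normalizing flows (Sagawa & Hino, 2022), optimal transport (He et al., 2023), guided Langevin steps (Zhuang et al., 2024) and semi-dual unbalanced transport (Chen et al., 2026). The guarantees for these generators are upper bounds. We know of no earlier lower bound that covers arbitrary drifts followed by Gaussian noise. Our bounds do not apply to deterministic generators.

**Gaussian Noise** The closest results are the following.

- *Noise stability.* The case $\mu=\pi$ of Theorem 2 follows from Borell (1985). Our proof establishes an approximate version, along needles, of the gradient bound of Bakry & Ledoux (1996). Its new feature is that it assumes nothing about the law of $Z$, with an error independent of the dimension.
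- *Flat densities.* Eldan & Lee (2018) and Lehec (2016) show that a log-semiconvex density relative to $\gamma$ beats Markov's inequality at high levels. This rules out flat densities on sufficiently small sets, and we take from them the use of semiconvexity as the obstruction. Proposition 1 treats sets of every size and all strongly log-concave targets, with the optimal dependence on the noise. It uses localization (Lovász & Simonovits, 1993; Klartag, 2017).
- *Distances after smoothing.* Polyanskiy & Wu (2016) bound divergences between Gaussian convolutions by order $\sqrt d\,W_2$ under power constraints. Theorem 3 shows that a polynomial factor is necessary even for total variation, and even when one law is the standard Gaussian.

The construction in Section 3.2 uses lattice smoothing (Micciancio & Regev, 2007). The recursion (4) is modeled on polymers on hierarchical lattices (Cook & Derrida, 1989).

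## 6 Conclusion

A generator that ends with Gaussian noise cannot both match a strongly log-concave target in total variation and keep its labels. We determined the optimal order of this loss, and its exact limit for Gaussian targets with two balanced classes. Two gaps remain: the $\log\log$ factor in Eq. (8), and the exponent between $1/58$ and $1/4$ at which Wasserstein closeness alone forces label switching.

## A Mathematical Background

We use the following known facts.

**(F1) Needle decomposition** (Klartag, 2017, Theorem 1.2, applied to $\mathbf 1_D-\pi(D)$). Let $\pi$ have a smooth, positive, $m$-strongly log-concave density, and let $0<\pi(D)<1$. Then $\pi$ is a mixture of probability measures $\nu$, called needles. Each is supported on a line, has an $m$-strongly log-concave density in arclength, and satisfies $\nu(D)=\pi(D)$.

**(F2) Isoperimetry** (Bakry & Ledoux, 1996). If $\nu$ is $m$-strongly log-concave, then $\nu(\operatorname{dist}(\cdot,A)\le r)\ge\Phi(\Phi^{-1}(\nu(A))+r\sqrt m)$.

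**(F3) $L^1$ Poincaré inequality** (Pisier, 1986, with Caffarelli, 2000). For such $\nu$ and Lipschitz $F$, we have $\mathbb E_\nu|F-\mathbb E_\nu F|\le1.26\,m^{-1/2}\,\mathbb E_\nu|\nabla F|$.

**(F4) Log-concavity** (Prékopa, 1973; Bobkov, 1996). Marginals of log-concave functions are log-concave. Convolving an $m$-strongly log-concave law with $N(0,r^2\mathrm{Id})$ gives an $m/(1+mr^2)$-strongly log-concave law. If $w$ is a log-concave density on $\mathbb R$ with distribution function $F$, then $w\circ F^{-1}$ is concave. In particular, $w\ge\|w\|_\infty\min\{F,1-F\}$.

**(F5) Thresholds** (Ledoux, 1994). Standard normal variables with correlation $\sqrt{1-s^2}$ lie on opposite sides of $z$ with probability at most $\sqrt{2/\pi}\,\arcsin(s)\,\varphi(z)\le2s\varphi(z)$. For $z=0$ the probability equals $\arcsin(s)/\pi$.

**(F6) Transport** (Peyre, 2018). If $f\gamma$ is a probability measure and $f\in L^2(\gamma)$ has Hermite components $f^{[n]}$, then $W_2^2(f\gamma,\gamma)\le4\sum_{n\ge1}\|f^{[n]}\|_2^2/n$.

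**(F7) Polynomials.** On $[-1,1]$, a polynomial $T$ of degree at most $n$ satisfies $\|T\|_\infty\le(n+1)^2\|T\|_1$, by Legendre expansion, and $\|T'\|_\infty\le n^2\|T\|_\infty$, by Markov's inequality.

## B Proofs

### B.1 Proof of Lemma 1

*Proof.* Call $t\in J$ *good* if either $t\in D$ and $|\log f(t)|<\frac12$, or $t\notin D$ and $\log f(t)<-3$. At the other points of $J$ we have $|f-\mathbf 1_D|\ge e^{-3}$. Their mass is therefore at most $b=e^3\int_J|f-\mathbf 1_D|\,d\nu$.

Let $t_0$ be the midpoint of $J$, and put $H(t)=\log f(t)+(t-t_0)^2/(2\sigma^2)$. This function is convex, and $0\le H-\log f\le\frac12$ on $J$. By (F4), $u\mapsto\nu(J\cap\{H\le u\})$ is log-concave. Let $F_0,F_1,F_2$ be its values at $-\frac52,-\frac12,\frac32$. Then $F_0F_2\le F_1^2$, that is,

$$F_0(F_2-F_1)\le F_1(F_1-F_0).\tag{9}$$

Good points outside $D$ have $H<-\frac52$, and good points in $D$ have $-\frac12<H<1$. Hence

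$$F_1-F_0\le b,\qquad F_0\ge\nu(J\setminus D)-b,\qquad F_2-F_1\ge\nu(J\cap D)-b.$$

If $\nu(J\setminus D)>2b$, then $F_0>b$, and Eq. (9) gives $F_2-F_1\le(F_0+b)b/F_0\le2b$. So $\nu(J\cap D)\le3b$. The claim follows because $3e^3<61$. ∎

### B.2 Proof of Proposition 1 (Mixtures Cannot Be Truncations)

*Proof.* The function $\Psi$ is concave, symmetric about $\frac12$, 1-Lipschitz and zero at the endpoints. Its periodic extension is a concave nondecreasing function of the distance to $\mathbb Z$, so it is even and subadditive. Moreover,

$$\Phi(\Phi^{-1}(u)+s)-u\ge\Psi(u)/2.\tag{10}$$

Indeed, suppose that the increment on the left is less than $\min\{u,1-u\}/2$. Then concavity gives $I\ge I(u)/2$ on the range traversed. Since $\Phi'=I\circ\Phi$, the increment is at least $sI(u)/2$.

We may assume $0<\pi(D)<1$. We may also assume that $\pi$ is smooth, by convolving it with a Gaussian whose variance tends to zero. Put $f=P/\pi$. Since $V$ is convex, so is $\log f+|x|^2/(2\sigma^2)$. By (F1), it suffices to prove on each needle that

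$$\Psi(\nu(D))\le549\,\Delta,\qquad \Delta=\int|f-\mathbf 1_D|\,d\nu .$$

Cut the line into consecutive intervals $J_i$ of length $\sigma$, and let $\Delta_i$ be the contribution of $J_i$ to $\Delta$. Let $U$ be the union of the intervals in which $D$ has more than half of the mass. Lemma 1 gives $\nu(U\triangle D)\le61\Delta$.

Let $t$ be a boundary point of $U$, lying between $J_i$ and $J_{i+1}$. In $J_i\cup J_{i+1}$, both $D$ and its complement have mass at least $\frac12\min\{\nu(J_i),\nu(J_{i+1})\}$. Lemma 1 thus yields

$$\min\{\nu(J_i),\nu(J_{i+1})\}\le122(\Delta_i+\Delta_{i+1}).$$

Let $F$ be the distribution function of $\nu$. Applying (F2) and Eq. (10) to the two half-lines at $t$ shows that the left side is at least $\Psi(F(t))/2$. Therefore $\sum_{t\in\partial U}\Psi(F(t))\le488\Delta$.

If $\partial U$ is finite, then $\nu(U)$ equals a signed sum of the numbers $F(t)$ modulo 1. Subadditivity gives $\Psi(\nu(U))\le488\Delta$. The general case follows by removing the boundary points outside a growing interval and passing to the limit. Finally, $\Psi(\nu(D))\le\Psi(\nu(U))+61\Delta\le549\Delta$. ∎

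### B.3 Proof of Theorem 1 (Label Switching Bound)

*Proof.* **Eq. (5).** By Eq. (1), $P_y(x)e^{|x|^2/(2\sigma^2)}$ is the Laplace transform of a positive measure, so its logarithm is convex. Let $(D_y)$ be a Bayes partition, and put $\Delta_y=\|P_y-\pi\mathbf 1_{D_y}\|_1$. Then

$$\sum_y\Delta_y\le\sum_y\Big(\int_{D_y^c}P_y+\int_{D_y}(\mu-P_y)+\int_{D_y}|\mu-\pi|\Big)=2\operatorname{err}(X,Y)+2\,\mathrm{TV}(\mu,\pi).$$

Since $|p_y-\pi(D_y)|\le\Delta_y$, Proposition 1 gives $\Psi(p_y)\le550\Delta_y$. Summing over $y$ proves Eq. (5).

**Additional smoothing.** Write $W=W_1(\mu,\pi)$, which we may assume finite. Couple $(X,Y)$ with $\tilde X\sim\pi$ so that $\mathbb E|X-\tilde X|=W$. For $r>0$ and an independent $\zeta\sim\gamma$, put $X'=X+r\zeta$ and $\tilde X'=\tilde X+r\zeta$, with laws $\mu'$ and $\pi'$. Comparing translates of a Gaussian gives

$$\mathrm{TV}(\mu',\pi')\le\mathrm{TV}\big((X',Y),(\tilde X',Y)\big)\le0.4\,W/r.\tag{11}$$

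By (F4), $\pi'$ is $m'$-strongly log-concave with $m'=m/(1+mr^2)$. Also $(\sigma^2+r^2)m'\ge s^2$. Hence $(X',Y)$ is $(s/\sqrt{m'})$-noisy, and Eq. (5) applies to $(X',Y)$ and $\pi'$ with the same $\mathcal F$.

**Eq. (6).** Put $\mathcal C=\mathcal L(h)+RW$ and $r=1/R$. Then $\mathbb E[1-h_Y(\tilde X)]\le\mathcal C$. Let $\hat h_y$ be $4h_y-2$ clipped to $[0,1]$. At most one $\hat h_y$ is nonzero at each point, and $1-\hat h_y\le2(1-h_y)$.

The sets $\{\frac12<h_y<\frac34\}$ are disjoint. On their union the loss exceeds $\frac14$ for every label, so the union has $\pi$-measure at most $4\mathcal C$. Consequently $\sum_y\mathbb E_\pi|\nabla\hat h_y|\le16R\,\mathcal C$.

Define $g_y(x)=\mathbb E[\hat h_y(\tilde X)\mid\tilde X'=x]$. The conditional law of $\tilde X$ is $r^{-2}$-strongly log-concave, so (F3) gives

$$\mathbb E[1-g_Y(\tilde X')]\le2\mathcal C+\sum_y\mathbb E\big|g_y(\tilde X')-\hat h_y(\tilde X)\big|\le(2+1.26\cdot16)\,\mathcal C.$$

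Since $g_y\ge0$ and $\sum_yg_y\le1$, we have $\operatorname{err}(X',Y)\le\mathbb E[1-g_Y(X')]$. Using Eq. (11) twice, we get $\operatorname{err}(X',Y)+\mathrm{TV}(\mu',\pi')\le23\,\mathcal C$. Eq. (5) now gives Eq. (6).

**Eq. (7).** The case $W=0$ is Eq. (5). Otherwise put $\theta=(d^{1/4}W/\sigma)^{2/3}$ and $r^2=\theta\sigma^2/\sqrt d$. The Kullback–Leibler divergence of $N(0,(\sigma^2+r^2)\mathrm{Id})$ from $N(0,\sigma^2\mathrm{Id})$ is at most $\theta^2/4$. By Pinsker's inequality, $\operatorname{err}(X',Y)\le\operatorname{err}(X,Y)+\theta$. By Eq. (11), $\mathrm{TV}(\mu',\pi')\le\theta$. Apply Eq. (5).

**Converse.** Rescale to $m=1$ and use Section 3.1. Classify $X$ by the same threshold tests that define $Y$ from $g$. An error requires an index $y<k$ such that $Y\ge y$ and the $y$-th test differs on $g$ and $X$. These two events are independent. By (F5), their intersection has probability at most $2r_y\min\{q_y,sI(q_y)\}$. Concavity gives $r_yI(q_y)\le I(p_y)$, and $p_y\le\frac12$ for $y<k$. The total error is therefore at most $2\mathcal F$. ∎

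### B.4 An Approximate Gaussian Covariance Bound

Let $\mathrm{He}_j$ be the Hermite polynomials, defined by $e^{tu-t^2/2}=\sum_j\mathrm{He}_j(u)\,t^j/j!$.

**Lemma 2** *Let $K\ge4$ be even, and suppose that $|\mathbb E\,\mathrm{He}_j(U)|\le\theta$ for $1\le j\le K$. There is a universal $C$ such that every event $E$ of probability $q$ satisfies*

$$|\operatorname{Cov}(\mathbf 1_E,U)|\le I(q)+C/K+C\theta K^K .$$

*Proof.* The Hermite coefficients of $u^j$ are nonnegative, and their sum is the number of involutions of $j$ points. Hence $|\mathbb EU^j-\mathbb EG^j|\le j!\,\theta$ for $j\le K$. Since $\mathbb EG^K/K!\le(e/K)^{K/2}$, Taylor's theorem for characteristic functions gives

$$\mathbb Ee^{i\omega U}-\mathbb Ee^{i\omega G}=i\omega\,\mathbb EU+Q(\omega),\qquad |Q(\omega)|\le\theta\sum_{j=2}^K|\omega|^j+2\Big(\frac{e\omega^2}{K}\Big)^{K/2}.$$

Put $A=\sqrt K/2$. Let $S$ be independent of $U$ and $G$, with density proportional to $(\sin(Ax/4)/x)^4$. It is symmetric, $\mathbb ES^2\le C/K$, and its characteristic function vanishes outside $[-A,A]$.

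Apply $|x|=\frac2\pi\int_0^\infty(1-\cos\omega x)\,\omega^{-2}d\omega$ to $U+S-z$ and $G+S-z$, and subtract the expectations. The term $i\omega\,\mathbb EU$ contributes $-\mathbb EU\cdot\mathbb E\operatorname{sign}(z+S)$. Hence, for every $z$,

$$\big|\mathbb E|U+S-z|-\mathbb E|G+S-z|\big|\le\theta+\int_0^A\frac{|Q(\omega)|}{\omega^2}d\omega\le C\theta K^K+2(e/4)^{K/2}.$$

Jensen's inequality gives $\mathbb E(U-z)_+\le\mathbb E(U+S-z)_+$. The function $z\mapsto\mathbb E(G-z)_+$ has second derivative at most 1, so $\mathbb E(G+S-z)_+\le\mathbb E(G-z)_++C/K$. Using $x_+=(|x|+x)/2$, we obtain

$$\mathbb E(U-z)_+\le\mathbb E(G-z)_++C/K+C\theta K^K .$$

For $0<q<1$, take $z=\Phi^{-1}(1-q)$. Then $\mathbb E[\mathbf 1_EU]\le\mathbb E(U-z)_++zq$, while $\mathbb E(G-z)_++zq=I(q)$. Since $|\mathbb EU|\le\theta$, this bounds the covariance from above. The same argument for $-U$ bounds it from below. The cases $q\in\{0,1\}$ are trivial. ∎

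### B.5 Proof of Theorem 2 (Exact Constant)

*Proof.* Rescale to $m=1$, so that $\sigma=s$. Put

$$\rho=\sqrt{1-\sigma^2},\qquad a=\rho/\sigma,\qquad L=\log(1/\tau),\qquad \varepsilon_*=\frac{\arcsin\sigma}{\pi}=\mathbb E\,\Phi(-a|G|).$$

Constants may depend on $\sigma$, and $L$ is sufficiently large.

**Step 1: reduction to needles.** Let $f=\mu/\gamma$, $q=P_1/\mu$ and $D=\{q>\frac12\}$. After swapping the labels if necessary, $\gamma(D)\le\frac12$. Since $\int q\,d\mu=\frac12$,

$$\operatorname{err}(X,Y)=\tfrac12-\int(2q-1)_+\,d\mu\ge\tfrac12-\int(2q-1)_+\,d\gamma-\tau .$$

If $\gamma(D)=0$, we are done. Otherwise apply (F1) to $D$. The needles with $\int|f-1|\,d\nu>\sqrt\tau$ have total weight at most $2\sqrt\tau$. It thus suffices to prove on every other needle that

$$\int(2q-1)_+\,d\nu\le\tfrac12-\varepsilon_*+C\,\frac{\log L}{L}.\tag{12}$$

Fix such a needle, with unit direction $\mathbf e$. Use $a$ times arclength as its coordinate $v$, so that $\nu$ is $a^{-2}$-strongly log-concave. At the point $x$ with coordinate $v$, let $\mathbb E_v$ denote expectation given $X=x$, and put $U=\langle Z-\rho^2x,\mathbf e\rangle/(\rho\sigma)$. Expanding the Gaussian densities gives

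$$f(v+t)=f(v)\,\mathbb E_v\,e^{tU-t^2/2},\qquad q(v+t)=\frac{\mathbb E_v[\mathbf 1_{Y=1}e^{tU}]}{\mathbb E_v\,e^{tU}}.$$

The conditional law of $U$ has Gaussian tails. Thus $f$ extends to an entire function with $|f(v+it)|\le f(v)e^{t^2/2}$, and

$$f^{(j)}(v)=f(v)\,\mathbb E_v\mathrm{He}_j(U),\qquad q'(v)=\operatorname{Cov}_v(\mathbf 1_{Y=1},U).\tag{13}$$

**Step 2: conditional moments.** Let $w$ and $F$ be the density and distribution function of $\nu$. Put

$$J=\{2/L\le F\le1-2/L\},\qquad r=\frac1{L\|w\|_\infty}.$$

By (F2), $\|w\|_\infty\ge\varphi(0)/a$, so $r\le1$. Within distance $r$ of $J$ we have $1/L\le F\le1-1/L$, and hence $w\ge\|w\|_\infty/L$ by (F4). Therefore

$$|J|\le L^2r,\qquad \frac1r\int_{v-r}^{v+r}|f-1|\le L^2\sqrt\tau\quad(v\in J).\tag{14}$$

Fix $v\in J$. For real $u$ with $|u-v|\le r/2$, the function $t\mapsto f(u+t)e^{t^2/2}$ is convex. Averaging it over $|t|\le r/2$ and using Eq. (14) gives $f(u)\le2$. Hence $H(z)=f(v+rz/4)-1$ is bounded by 4 on the complex disc $|z|\le2$.

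Let $T$ be the Taylor polynomial of $H$ of degree $n=\lceil L\rceil$. Cauchy's estimate gives $|H-T|\le4\cdot2^{-n}\le4\sqrt\tau$ on $[-1,1]$. With Eq. (14), this yields $\|T\|_1\le12L^2\sqrt\tau$. By (F7), $|T^{(j)}(0)|\le n^{2j}\tau^{1/3}$ for $0\le j\le n$. In particular $f(v)\ge\frac12$, and Eq. (13) gives

$$|\mathbb E_v\mathrm{He}_j(U)|\le2\,(4n^2/r)^j\,\tau^{1/3}\qquad(v\in J,\ 1\le j\le n).\tag{15}$$

Let $A=J\setminus D$. This set is closed, and $\nu(A)\ge\frac12-4/L$.

**Step 3: needles with $r\le L^{-3}$.** Eq. (15) with $j=2$ gives $|q'|\le(\mathbb E_vU^2)^{1/2}\le1+6n^2\tau^{1/6}/r$ on $J$. By Eq. (14), $q$ varies on $J$ by at most $L^2(r+6n^2\tau^{1/6})\le2/L$. Since $A$ is nonempty, $q\le\frac12+2/L$ on $J$. The left side of Eq. (12) is then at most $8/L$, which suffices.

**Step 4: needles with $r>L^{-3}$.** Let $K$ be the largest even integer not exceeding $L/(100\log L)$. We have $4n^2/r\le L^6$, so the right side of Eq. (15) is at most $\tau^{1/4}$ for $j\le K$. Also $K^K\le\tau^{-1/100}$. Lemma 2 and Eq. (13) give

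$$|q'|\le I(q)+\kappa\quad\text{on }J,\qquad \kappa=C\,\frac{\log L}{L}.$$

Starting from a point $v_0\in A$, consider $u(t)=q(v_0\pm t)-\Phi(t)$ for $t\ge0$ with $v_0\pm t\in J$. We have $u(0)\le0$. Whenever $u>0$ we have $u'\le\kappa$, because $I$ decreases on $[\frac12,1]$. Thus $u(t)\le\kappa t$. Writing $\delta(v)=\operatorname{dist}(v,A)$, we conclude that

$$q(v)\le\Phi(\delta(v))+\kappa\,\delta(v)\qquad(v\in J).$$

By (F2), $\delta$ under $\nu$ is stochastically dominated by $a(G+z)_+$, where $z=\Phi^{-1}(\frac12+4/L)\le C/L$. Therefore

$$\int(2q-1)_+\,d\nu\le\frac4L+\mathbb E\big[2\Phi(a(G+z)_+)-1+2\kappa a(G+z)_+\big]\le\mathbb E[2\Phi(aG_+)-1]+C\kappa .$$

The last expectation equals $\frac12-\varepsilon_*$. This proves Eq. (12), and hence the lower bound in Eq. (8).

**Step 5: Lipschitz classifiers.** Suppose that $RW_1(\mu,\gamma)\le\tau^2$. Use the smoothing of Appendix B.3 with $r=\tau/R$, and let $g(x)=\mathbb E[h(\tilde X)\mid\tilde X'=x]$. By (F3) and Eq. (11),

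$$\operatorname{err}(X',Y)\le\mathbb E[1-g_Y(X')]\le\mathcal L(h)+\tau^2+1.26\tau+0.4\tau,\qquad \mathrm{TV}(\mu',\pi')\le\tau .$$

The new target $\pi'$ is an isotropic Gaussian, and the same $s$ applies. The lower bound just proved gives the claim after enlarging $C$.

**Step 6: upper bound.** Use Section 3.2, and write $\varphi_t$ for the density of $N(0,t^2)$. We have $\varphi_\rho(z)\varphi_\sigma(x-z)=\varphi(x)\varphi_{\rho\sigma}(z-\rho^2x)$. Poisson summation gives, uniformly in $x$ as $b\to0$,

$$\sum_{z\in b(\mathbb Z+1/2)}b\,\varphi_\rho(z)\varphi_\sigma(x-z)=\varphi(x)\big(1+O(e^{-2\pi^2\rho^2\sigma^2/b^2})\big).$$

Choose $b^2=\pi^2\rho^2\sigma^2/L$. The weights $b\varphi_\rho(z)$ then sum to $1+O(\tau^2)$, and $\mathrm{TV}(\mu,\gamma)=O(\tau^2)\le\tau$.

Put $M(z)=\varphi_\rho(z)\Phi(-z/\sigma)$, so that $2\int_0^\infty M=\varepsilon_*$ and $M'(0)=-1/(2\pi\rho\sigma)$. By the midpoint Euler–Maclaurin formula, the sign classifier has error

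$$\big(1+O(\tau^2)\big)\,2b\sum_{j\ge0}M\big((j+\tfrac12)b\big)=\varepsilon_*+\frac{b^2}{12}M'(0)+O(b^4)=\varepsilon_*-\frac{\pi\rho\sigma}{24L}+O(L^{-2}).$$

This is the upper bound in Eq. (8). ∎

### B.6 Proof of Theorem 3 (Wasserstein Matching with Recoverable Labels)

*Proof.* Use Section 3.3, with moments of $f_j$ taken under $\gamma$. Note that $101\beta^2<0.7$, so $\beta<1/12$.

**Moments.** We claim that $\mathbb Ef_j^2=2$ and $\mathbb Ef_j^3\le16$. For $j=0$ these moments are 2 and 8. If the claim holds for $j$, then $\mathbb E(f_j-1)^2=1$ and $\mathbb E(f_j-1)^3=\mathbb Ef_j^3-4\le12$. Hence

$$\mathbb Ef_{j+1}^2=(1+\beta^2)^{101}=2,\qquad \mathbb Ef_{j+1}^3\le(1+3\beta^2+12\beta^3)^{101}\le(1+\beta^2)^{404}=16 .$$

**Bayes error.** For $f=f_j$, the Cauchy–Schwarz inequality and $(\sqrt f+1)^2\le2(f+1)$ give

$$1=\big(\mathbb E(f-1)^2\big)^2\le\mathbb E(\sqrt f-1)^2\cdot2\,\mathbb E\big[(f-1)^2(f+1)\big]\le28\,\mathbb E(\sqrt f-1)^2 .$$

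Thus $\mathbb E\sqrt f\le1-1/56$. Since $\min\{u,1\}\le\sqrt u$,

$$\operatorname{err}(X,Y)\le\tfrac12\big(\mathbb E\sqrt f\big)^B\le\tfrac12e^{-B/56}.$$

**Wasserstein distance.** Let $H_j(z)=\sum_{n\ge1}\|f_j^{[n]}\|_2^2\,z^n$. Since $f_j$ has variance one, $H_j$ is the generating function of a positive integer random variable $N_j$. Hermite degrees add under tensor products, so

$$H_{j+1}=(1+\beta^2H_j)^{101}-1 .$$

Thus $N_{j+1}$ is distributed as a sum of $M$ independent copies of $N_j$, where $M\ge1$ is independent of them and has generating function $(1+\beta^2z)^{101}-1$. We have $\mathbb P(M=1)=101\beta^2<0.7$, so $\mathbb E[1/M]\le0.85$. The inequality between harmonic and arithmetic means gives $\mathbb E[1/N_{j+1}]\le\mathbb E[1/M]\,\mathbb E[1/N_j]$. By (F6),

$$W_2^2(f_j\gamma,\gamma)\le4\,\mathbb E[1/N_j]\le4\cdot0.85^j\le4\cdot101^{-j/29}.$$

Our choice of $j$ satisfies $101^j>d/(101B)$. Coupling the $B$ blocks independently, the squared distance from class 1 to $\gamma$ is at most

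$$4B\,(101B/d)^{1/29}\le9B^2d^{-1/29}.$$

Class 2 equals $\gamma$, so convexity of $W_2^2$ gives the same bound for $\mu$. ∎
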